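\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dg}{^{\dagger}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lm}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\ee}{\epsilon}
\newcommand{\Up}{\Upsilon}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf Many-level system with Gaussian noise:\\
resonance statistics at the phase transitions.}

\vspace{18pt}
{\bf Abstract}
\end{center}

We find all local correlation functions of the resonances of $H-i\gamma VV\dg$ at points where islands of resonances merge or split. The Hamiltonian $H$ is bounded, with any limiting level density other than a point mass. We assume that $V$ is complex Gaussian, that the number of channels is proportional to the dimension $N$, and that the Blue's function of $H$ is not real at the point considered. The transition has width $N^{-1/2}$ in the coupling and $N^{-1/4}$ in the energy, and after rescaling it depends on $H$ through one shape parameter $\chi$. A semicircular level density gives $\chi=1$. Both transitions of the two-level system have $\chi>1$, outside the range attained by Ginibre matrices with a normal mean.

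\section{Introduction}

Opening a quantum system to its surroundings turns its levels into resonances. In nuclear reactions, chaotic scattering and unimolecular decay these are modelled by the complex eigenvalues of
\begin{equation}
H_{eff}=H-i\gamma VV\dg ,
\label{model}
\end{equation}
where $H$ describes $N$ bound states and $V$ couples them to $M$ channels \cite{FS}. At strong coupling, $M$ short-lived collective states separate from the trapped ones \cite{SZ}. When $M$ is proportional to $N$ the resonances fill islands in the complex plane, and the separation is a sharp change in the topology of the islands \cite{HAAKE,LEHMANN}.

The shape of the islands follows from the addition law for Blue's functions \cite{VOIC,ZEE,JANIK}. Gudowska-Nowak, Papp and Brickmann \cite{GPB} applied it to a Hamiltonian with two levels and found two transitions. At the first the islands of the two levels are bridged, and at the second the collective states split off. Lehner, Nica, Szpojankowski and Zhong \cite{LNSZ} have recently computed the Brown measure of the limiting operator for a wide class of $H$. This macroscopic theory says where the transitions occur. It does not say how wide they are, how individual resonances behave there, or whether bridging and collectivization are the same critical phenomenon.

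Microscopic results for (\ref{model}) mostly concern a random $H$ and finitely many channels \cite{FK,FKP}. Critical points have been studied in another ensemble, a Ginibre matrix plus a deterministic mean. Erd\H{o}s and Ji \cite{EJ} classified its boundary points. Liu and Zhang \cite{LZ} found its critical statistics for a normal mean, a family with a shape parameter $0\le\chi\le1$. Cipolloni, Erd\H{o}s and Ji \cite{CEJ} extended these statistics to independent non-Gaussian entries. The noise in (\ref{model}) is antihermitean and may have low rank. It contains no Ginibre component, so those theorems do not apply.

In section~2 we recall the addition law and derive an exact formula for all correlation functions of (\ref{model}) with complex Gaussian $V$.

In section~3 we evaluate it for $M\propto N$ and any bounded $H$ whose limiting level density is not a point mass. Theorem~1 gives the limiting point process at every boundary point where the Blue's function of $H$ is not real. Regular points have the Ginibre edge statistics. At singular points we obtain the matrix integral of Liu and Zhang, now without the restriction $\chi\le1$. The main new ingredients are two global maximum principles, (\ref{max1}) and (\ref{max2}), which need no information about the shape of the level density.

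In section~4 we determine $\chi$ (Theorem~2). Collectivization in a chaotic system has $\chi=1$. For the two-level system with $m=M/N<1$, bridging and collectivization have
\[
\chi_c=\tfrac12\big(\sqrt{1+8/m}+1\big),\qquad \chi_s=\tfrac12\big(\sqrt{1+8/m}-1\big).
\]
They are thus different critical phenomena, and neither lies in the range of \cite{LZ,CEJ}. Section~5 sums up and lists the cases that are not covered.

\section{Addition law and correlation functions.}

We make the following assumptions.

{\bf (A)} $H$ is a deterministic hermitean $N\times N$ matrix with uniformly bounded eigenvalues $E_n$. Their empirical distribution converges to a measure $\mu$ that is not a point mass. The entries of the $N\times M$ matrix $V$ are independent circular complex Gaussians of variance $1/N$. The ratio $m_N=M/N$ and the coupling $\gamma_N$ converge to $m,\gamma\in(0,\infty)$.

We take $H$ diagonal and work with $J=H_{eff}\dg$, whose eigenvalues lie in the closed upper half-plane. The symbol $\av{\cdot}_N$ denotes the average over $E=E_1,\dots,E_N$, and $\av{\cdot}$ the average over $\mu$. Norms of small matrices are Hilbert--Schmidt norms. Volume elements and delta functions refer to the real and imaginary parts of independent entries.

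The Green function of $H$ is $G(\lm)=\av{(\lm-E)^{-1}}$, so $\lm$ is the value at $G$ of the Blue's function of $H$. The addition law reads
\begin{equation}
z=h(\lm)=\lm+i\sg(\lm),\qquad \sg(\lm)=\frac{m\gamma}{1-i\gamma G(\lm)} .
\label{blue}
\end{equation}
The boundary of the islands is the image under $h$ of the curve $F(\lm,\bar\lm)=1$, where
\begin{equation}
F(\lm,\bar\lm')=\frac{\sg(\lm)\overline{\sg(\lm')}}{m}\av{\frac1{(\lm-E)(\bar\lm'-E)}} ;
\end{equation}
see \cite{JANIK,LNSZ}. We use this only as a definition: a \emph{boundary point} is $z_0=h(\lm_0)$ with $F(\lm_0,\bar\lm_0)=1$ and $\eta=\Im\lm_0\ne0$. A subscript $N$ on a function means that it is formed with $\av{\cdot}_N$, $m_N$ and $\gamma_N$. Dividing $J$ by $\gamma_N$, we set $\gamma_N=1$ in the derivations of sections 2 and 3.

Partial fractions and $G=i(m/\sg-1)$ give
\begin{equation}
\sg(\lm)\overline{\sg(\lm')}-m\,\frac{h(\lm)-\overline{h(\lm')}}{2i}
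=m\,\frac{\lm-\bar\lm'}{2i}\,\big(F(\lm,\bar\lm')-1\big).
\label{defect}
\end{equation}
At a boundary point write $z_0=x+iy$, $\sg=\sg(\lm_0)$, and
\[
a=\av{|\lm_0-E|^{-2}},\quad g=\av{(\lm_0-E)^{-2}},\quad \nu=\sg^2g/m,\quad p=h'(\lm_0)=1+\nu .
\]
Then
\begin{equation}
|\sg|^2=my,\qquad a=\frac1y,\qquad \av{\frac{x-E}{|\lm_0-E|^2}}=0,\qquad |\nu|=\frac{|g|}{a}<1 .
\label{basic}
\end{equation}
The first two relations follow from (\ref{defect}) and $F=1$. The third is the imaginary part of $m/\sg=1-iG$. The inequality is strict because $\mu$ is not a point mass. In particular $\Re p>0$, so for large $N$ the function $h_N$ has an inverse $\lm_N(z)$ on a fixed disc around $z_0$. We write $\hat\sg(z)$ and $\hat F(z,\bar w)$ for $\sg$ and $F$ in the variable $z$.

{\bf Schur decomposition.} Fix $k$ and let $N$ be large. Orthonormalizing the eigenvectors of an ordered $k$-tuple of simple eigenvalues $z_1,\dots,z_k$ gives an upper triangular $k\times k$ matrix $T$ with diagonal $Z=\diag(z_j)$. It is unique up to conjugation by diagonal phases. For a random matrix with a continuous, unitarily invariant density $\mathcal P$, the mean density of such $T$ is
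\begin{equation}
\prod_{j=1}^k\frac{\pi^{N-j}}{(N-j)!}\;|\Delta(z)|^2\int\mathcal P\begin{pmatrix}T&J_{12}\\0&J_{22}\end{pmatrix}
\prod_{j=1}^k|\det(z_j-J_{22})|^2\,dJ_{12}\,dJ_{22},
\label{schur}
\end{equation}
where $\Delta$ is the Vandermonde determinant. This is the partial Schur decomposition \cite{EKS,MO}. Combining it with a Gaussian representation of the eigenvectors and a duality for determinants is the scheme of \cite{MO,LZ}.

Write $T=A+i\Gamma$ with $A,\Gamma$ hermitean. We first check that almost surely the non-real eigenvalues of $J$ are simple, and that each $k$-tuple of them has $\Gamma>0$. Let $r_E$ be the smaller of $M$ and the multiplicity of the level $E$. For any $M\times N$ matrix $\tilde V$, at most $r=\sum r_E$ eigenvalues of $H+iV\tilde V$, counted with multiplicity, lie outside the spectrum of $H$. Consider the pairs $(V,\tilde V)$ for which there are $r$ distinct ones, and $\tilde V$ maps any $k$ of their eigenvectors to independent vectors. This set is open and constructible. To see that it is not empty, let the diagonal block of $V\tilde V$ at $E$ be $\diag(1,\dots,r_E,0,\dots,0)$, with the corresponding $r$ columns of $\tilde V$ in general position. Then scale $V$ down and use first-order perturbation theory. The complement of the set therefore lies in the zeros of a nonzero polynomial, which is almost surely nonzero at $(V,V\dg)$.

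Now pass to a Haar distributed basis $(W,W_\perp)$, with $W$ of size $N\times k$. Put $B=W_\perp\dg HW$ and $H'=W_\perp\dg HW_\perp$. In this basis the blocks $\Gamma$ and $\Gamma_{21}$ of $VV\dg$ have joint density
\[
\frac{N^{kM}(N/\pi)^{k(N-k)}}{\pi^{k(k-1)/2}\prod_{j=1}^k(M-j)!}\,(\det\Gamma)^{M-N}
e^{-N\tr\Gamma-N\tr\Gamma^{-1}\Gamma_{21}\dg\Gamma_{21}} .
\]
The last block is $\Gamma_{21}\Gamma^{-1}\Gamma_{21}\dg+V_1V_1\dg$, where $V_1$ is an independent $(N-k)\times(M-k)$ Gaussian matrix of variance $1/N$.

Although $J$ has no density, (\ref{schur}) still applies. Indeed, add to $J$ a small independent matrix with a smooth, radial, compactly supported density. Test against a continuous function of $T$ with compact support in $\{\Gamma>0\}$. The entries required to vanish are affine functions of entries of $\Gamma$ and $\Gamma_{21}$, whose density is continuous there. The perturbation is then removed by dominated convergence. The vanishing conditions set $W\dg HW=A$ and $\Gamma_{21}=iB$, with Jacobian $2^{-k(k-1)}$.

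The law of $W$ is $\pi^{k(k-1)/2-Nk}\prod_{j=1}^k(N-j)!\;\delta(W\dg W-1)\,dW$. Let $\Sigma$ be \emph{any} $k\times k$ matrix such that $\Omega=T-i\Sigma$ has no real eigenvalue. We have
\[
B\dg B=(HW-W\Omega)\dg(HW-W\Omega)-(\Gamma-\Sigma)\dg(\Gamma-\Sigma).
\]
The first term defines a Gaussian law $\EE_\Omega$ under which the rows $w_n$ of $W$ are independent, with
\begin{equation}
N\,\EE_\Omega\, w_n\dg w_n=(E_n-\Omega\dg)^{-1}\Gamma(E_n-\Omega)^{-1}.
\label{cov}
\end{equation}
Normalizing this law, we obtain the $k$-point correlation function
\begin{equation}
\varrho^N_k(z)=C_1|\Delta(z)|^2\int_{\Gamma>0}dT\;e^{N\Phi_N(T,\Sigma)}\,
\EE_\Omega\big[\delta(W\dg W-1)\,\delta(W\dg HW-A)\,D\big].
\label{exact}
\end{equation}
Here $dT$ runs over the strictly upper triangular part $T_+$ of $T$, the matrix $\Sigma$ may depend on $T$, and
\begin{align*}
\Phi_N&=\tr\Sigma\Gamma^{-1}\Sigma\dg-2\Re\tr\Sigma+m_N\log\det\Gamma-\av{\log|\det(\Omega-E)|^2}_N,\\
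D&=\EE_{V_1}\prod_{j}\big|\det(z_j-K-iV_1V_1\dg)\big|^2,\qquad K=H'+iB\Gamma^{-1}B\dg,\\
C_1&=2^{-k(k-1)}\pi^{k(k-1)/2}N^{kM-k^2}\Big/\prod_{j=1}^k(M-j)! .
\end{align*}

{\bf Duality.} We compute $D$ by fermionic bosonization (cf.\ \cite{LSZ}). It is the mean of $\prod_{s=1}^{2k}\det(K_s-V_1V_1\dg)$, where $K_j=-i(z_j-K)$ and $K_{k+j}=K_j\dg$. Write each determinant as a Grassmann integral over $\bar\psi_s,\psi_s$. Each column of $V_1$ averages to $\det\mathcal Y$, with $\mathcal Y_{ss'}=\delta_{ss'}-\bar\psi_{s'}\psi_s/N$. The character expansion of the exponential gives
\[
\int_{U(2k)}(\det U)^{-M'}e^{\tr U\mathcal Y}\,dU=(\det\mathcal Y)^{M'}\prod_{j=0}^{2k-1}\frac{j!}{(M'+j)!}.
\]
Take $M'=M-k$, replace $\mathcal Y$ by $N\mathcal Y\Theta_0$ with any invertible $\Theta_0$, and integrate out the Grassmann variables. With
\[
\Theta=\Theta_0U,\qquad L=\diag(1_k,-1_k),\qquad \ZZ=\diag(Z,\bar Z),\qquad P=\ZZ-iL\Theta ,
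\]
the determinant that appears is $\det(P\otimes1-1\otimes H'-iL\otimes B\Gamma^{-1}B\dg)$. Its matrix is the Schur complement of the block $-iL\otimes\Gamma$ in
\[
\mathcal N=P\otimes1-1\otimes H-(1\otimes W)(P\otimes1-\mathcal T)(1\otimes W\dg),\qquad
\mathcal T=\diag(1_k\otimes T\dg,\,1_k\otimes T).
\]
Since $W\dg W=1$, we have $\det\mathcal N=\det R\,\prod_n\det(P-E_n)$, where
\begin{equation}
R=\sum_n\big[(P-E_n)^{-1}\otimes w_n\dg w_n\big](\mathcal T-E_n)
\end{equation}
has size $2k^2$. Hence
\begin{equation}
D=C_2(\det\Gamma)^{-2k}\int_{U(2k)}dU\,(\det\Theta)^k\,e^{N\Psi_N(\Theta)}\det R,
\label{dual}
\end{equation}
\[
\Psi_N=\tr\Theta-m_N\log\det\Theta+\av{\log\det(P-E)}_N,\qquad
C_2=N^{-2k(M-k)}\prod_{j=0}^{2k-1}\frac{(M-k+j)!}{j!}.
\]
Equations (\ref{exact}) and (\ref{dual}) are exact, and $\Sigma$ and $\Theta_0$ are still at our disposal.

\section{Dissipative system at the boundary of its spectrum.}

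We now take the limit near a boundary point. The result is Theorem~1 at the end of this section. We need one more partial fraction identity, which like (\ref{defect}) holds also at finite $N$:
\begin{align}
r(z,w)&:=\Im w\av{\frac{\bar w-E}{(\lm(z)-E)\,|\lm(w)-E|^2}}\nonumber\\
&=\frac{im\Im w}{\lm(z)-\lm(w)}\left[\frac{\hat F(z,\bar w)-1}{\hat\sg(z)}-\frac{\hat F(w,\bar w)-1}{\hat\sg(w)}\right].
\label{rr}
\end{align}
In particular $r(z_0,z_0)=i\bar\sg\,\partial_\lm F$. Derivatives of $F$ are taken at $\lm_0$. Put
\begin{equation}
\kappa=\frac{\sqrt M\,|\eta|\,|p|}{y\sqrt{1-|\nu|^2}} .
\end{equation}
There are two kinds of boundary points.

$\bullet$\quad Regular case, $\partial_\lm F\neq0$.

Put $\ell=p/(\kappa\,\partial_\lm F)$, which is of order $N^{-1/2}$. Choose $z_N\to z_0$ with $\hat F_N(z_N,\bar z_N)=1+o(N^{-1/2})$, and define
\[
f(\zeta,\bar\zeta')=\zeta+\bar\zeta',\qquad f(T)=T+T\dg .
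\]

$\bullet$\quad Singular case, $\partial_\lm F=0$.

Introduce the probability average $\av{\cdot}_*=a^{-1}\av{\,\cdot\,|\lm_0-E|^{-2}}$, and put
\[
u=\frac{\bar\lm_0-E}{\lm_0-E},\qquad c_j=\av{u^j}_*,\qquad v=\frac{\bar z_0-E}{\lm_0-E}.
\]
By (\ref{rr}), the point is singular exactly when $\av{v}_*=0$. Since $(\lm_0-E)^{-1}=(1-u)/2i\eta$, this means
\begin{equation}
c_1=\frac{\bar\sg}{\bar\sg+2\eta},\qquad\text{and then}\qquad v=\frac{u-c_1}{1-c_1}.
\label{sing}
\end{equation}
Also $|\sg+2\eta|^2=y(m+4\eta)$ and $\nu=\sg c_1/\bar\sg$. Hence $\eta>0$, because $|\nu|<1$, and
\begin{equation}
|\nu|^2=|c_1|^2=\frac m{m+4\eta},\quad |p|^2=\frac{4y}{m+4\eta},\quad \kappa^2=\frac{M\eta}y,\quad
F_{11}:=\partial_\lm\partial_{\bar\lm}F=\frac1{\eta(m+4\eta)} .
\label{const}
\end{equation}
The last relation is the mixed derivative of (\ref{defect}), which reads $|\nu|^2=m\eta F_{11}$. Differentiating (\ref{rr}) in $\lm(z)$ gives the first of the following formulas, and the second defines $\omega$:
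\[
\frac{i\bar\sg}2\,\partial_\lm^2F=-\av{\frac v{\lm_0-E}}_*=\frac{c_2-c_1^2}{2i\eta(1-c_1)},\qquad
\omega=\av{\frac v{\bar\lm_0-E}}_*=\frac{1-|c_1|^2}{2i\eta(1-c_1)} .
\]
It follows that
\begin{equation}
|\omega|^2=\frac{yF_{11}}\eta,\qquad
\chi:=\frac{|\partial_\lm^2F|}{2F_{11}}=\frac{|c_2-c_1^2|}{|c_1|\,(1-|c_1|^2)} .
\label{chi}
\end{equation}
Choose $\ell$ with $\kappa F_{11}|\ell/p|^2=1$ and $(\ell/p)^2\partial_\lm^2F\ge0$. Thus
\begin{equation}
|\ell|=2\,(\eta y^3/M)^{1/4}.
\label{ell}
\end{equation}
We assume that the system is in the critical window: for some $z_N\to z_0$ and some real $t$,
\begin{equation}
\kappa\big(\hat F_N(z_N,\bar z_N)-1\big)\to t,\qquad N^{1/4}\,\partial_z\hat F_N(z_N,\bar z_N)\to0 .
\label{window}
\end{equation}
Section 4 expresses this in terms of $\gamma_N$. Define
\begin{equation}
f(\zeta,\bar\zeta')=t+\chi(\zeta^2+\bar\zeta'^2)+\zeta\bar\zeta',\qquad
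f(T)=t+\chi(T^2+T^{\dagger2})+T\dg T .
\label{ff}
\end{equation}

In both cases set $z_j=z_N+\ell\zeta_j$, with the $\zeta_j$ in a fixed compact set, and $T=z_N+\ell\hat T$. All estimates below are uniform in the $\zeta_j$. By Taylor's formula,
\begin{equation}
\kappa\big(\hat F_N(z_i,\bar z_j)-1\big)\to f(\zeta_i,\bar\zeta_j).
\label{Ff}
\end{equation}
We take $\Theta_0=\diag\big(\hat\sg_N(Z),\overline{\hat\sg_N(Z)}\big)$. By (\ref{blue}) this is an exact stationary point of $\Psi_N$. Let $\Psi_0=\lim\Psi_N(\Theta_0)$.

{\bf The maximum over $U$.} Consider first the limiting function $\Psi$. Here $\ZZ=x+iyL$, the matrix $\Theta/|\sg|$ is unitary, and at $U=1$ the matrix $P$ equals $P_0=\Re\lm_0+i\eta L$. Put
\[
\vartheta(s)=s-1-\log s\ge0,\qquad O_E=(P-E)\dg(P-E)/|\lm_0-E|^2 .
\]
By (\ref{basic}), and because $P-x=iL(y-\Theta)$,
\[
\av{\tr O_E}=\|P-x\|^2/y+{\rm const}=-2\Re\tr\Theta+{\rm const}.
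\]
Since $|\det\Theta|$ is constant and $O_E=1$ at $U=1$, we get the identity
\[
\Re\Psi=\Psi_0-\tfrac12\av{\tr\vartheta(O_E)} .
\]
The matrices $O_E$ are bounded, so $\tr\vartheta(O_E)\ge c\,(\tr O_E-2k)^2$. As $\mu$ is not a point mass, the average of this square bounds the squared deviations of both $\|P\|^2$ and $\Re\tr P$ from their values at $P_0$. Finally $\|P-\ZZ\|$ is constant and $y\ne0$. So $\Im\tr LP$ is an affine function of those two quantities, and hence so is $\|P-P_0\|^2=|\sg|^2\|U-1\|^2$. This proves
\begin{equation}
\Re\Psi\le\Psi_0-c\,\|U-1\|^4\qquad\text{on all of }U(2k).
\label{max1}
\end{equation}

The possible poles of $R$ do no harm. The condition $\Gamma>0$ keeps $T$ bounded. For $W\dg W=1$, the matrix $\mathcal N$ therefore differs from $\bigoplus_n(P-E_n)$ by a bounded matrix of rank at most $2k^2$. Interlacing of singular values gives, for each $\varepsilon>0$,
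\[
|\det\mathcal N|\le C_\varepsilon\prod_n\det\big((P-E_n)\dg(P-E_n)+\varepsilon^2\big)^{1/2}.
\]
Let $N\to\infty$ and then $\varepsilon\downarrow0$. On a compact set, the maxima of a decreasing family of continuous functions tend to the maximum of its limit. So for every $\delta\ge0$,
\begin{equation}
\big|e^{N\Psi_N}\det R\big|\le e^{N(\Psi_0-c\delta^4+o(1))}\qquad\text{when }\|U-1\|\ge\delta .
\label{farU}
\end{equation}

{\bf Expansion near $U=1$.} Write
\[
U=\exp i\begin{pmatrix}X_+&\Up\\ \Up\dg&X_-\end{pmatrix},\qquad
\Theta-\Theta_0=\begin{pmatrix}\alpha&\beta\\ \beta'&\alpha'\end{pmatrix}.
\]
Give $\Up$ weight one and the hermitean pair $X=(X_+,X_-)$ weight two. Conjugation by $L$ shows that $\Psi_N$ is even in $\Up$. By stationarity its part of weight two is exactly
\[
m_N\sum_{i,j}\big(\hat F_N(z_i,\bar z_j)-1\big)|\Up_{ij}|^2 .
\]
Expanding the block determinants, we find that the part of weight four tends to
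\[
\tfrac12b\tr\alpha^2+\tfrac12\bar b\tr\alpha'^2+b_1\tr\alpha\beta\beta'+\bar b_1\tr\alpha'\beta'\beta
-\tfrac12b_2\tr(\beta\beta')^2 .
\]
To this order $\alpha=\sg(iX_+-\frac12\Up\Up\dg)$, $\alpha'=\bar\sg(iX_--\frac12\Up\dg\Up)$, $\beta=i\sg\Up$ and $\beta'=i\bar\sg\Up\dg$. Partial fractions and (\ref{basic}) give the coefficients as
\begin{gather*}
b=\frac m{\sg^2}+g=\frac{mp}{\sg^2},\qquad
b_1=-\frac a\sg-i\av{\frac1{(\lm_0-E)^2(\bar\lm_0-E)}}=\frac b{2\eta}-\frac1{\eta\sg},\\
b_2=\av{|\lm_0-E|^{-4}}-\frac m{|\sg|^4}=\frac{\Re\sg-\eta}{\eta^2|\sg|^2}-\frac{\Re b}{2\eta^2}.
\end{gather*}
The real part of the term quadratic in $X$ is $-\frac12m\Re p\,\|X\|^2$. Together with (\ref{max1}) this gives $\Re\Psi\le\Psi_0-c(\|X\|^2+\|\Up\|^4)$ near $U=1$. There $\Psi_N\to\Psi$ with all derivatives. With $Y=(M/\kappa)^{1/2}\Up$, it follows from (\ref{Ff}) that
\begin{equation}
N\Re\big(\Psi_N(\Theta)-\Psi_N(\Theta_0)\big)\le C\|Y\|^2-c\big(N\|X\|^2+\|Y\|^4\big).
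\label{domU}
\end{equation}
In the limit the integral over $\sqrt NX$ is Gaussian. Completing the squares replaces $b_2$ by
\[
b_2+2\Re\frac{b_1^2}b=\frac{2\Re(1/p)-1}{m\eta^2}=\frac{M}{m\kappa^2y^2}.
\]
The exponent that remains is
\begin{equation}
\sum_{i,j}f(\zeta_i,\bar\zeta_j)|Y_{ij}|^2-\tfrac12\tr(YY\dg)^2 .
\label{expY}
\end{equation}

{\bf The choice of $\Sigma$.} Let $\|T-z_0\|\le\delta$. In this paragraph $o(\cdot)$ refers to large $N$ and small $\delta$. We have
\[
\Phi_N=2\Re S+m_N\tr\vartheta\big(\Gamma^{-1/2}\Sigma\dg\Sigma\Gamma^{-1/2}/m_N\big)+km_N(1-\log m_N),
\]
where $S=m_N\log\det\Sigma-\tr\Sigma-\av{\log\det(T-i\Sigma-E)}_N$. By (\ref{blue}) and the holomorphic functional calculus, $S$ is stationary at $\Sigma=\hat\sg_N(T)$. There $2\Re S=-\Psi_N(\Theta_0)$. Put
\[
\DD=\hat\sg_N(T)\dg\hat\sg_N(T)-m_N\Gamma,\qquad \Phi_N^0=km_N(1-\log m_N)-\Psi_N(\Theta_0).
\]
For $\Sigma=\hat\sg_N(T)+\Xi$ with small $\Xi$,
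\begin{equation}
\Phi_N-\Phi_N^0=-\Re(b\tr\Xi^2)+\frac{\tr(\DD+\bar\sg\Xi+\sg\Xi\dg)^2}{2my^2}+o(\|\Xi\|^2+\|\DD\|^2).
\label{quad}
\end{equation}
The gradient of the error in $\Xi$ is $o(\|\Xi\|+\|\DD\|)$. We choose the stationary point of the quadratic part, $\Xi=-\bar p\,\DD/(\bar\sg(1-|\nu|^2))$. Then
\begin{equation}
N(\Phi_N-\Phi_N^0)=-\big(\tfrac12+o(1)\big)\Big\|\frac{\kappa\DD}{m\eta}\Big\|^2,\qquad
\nabla_\Sigma\Phi_N=o(\|\DD\|).
\label{expT}
\end{equation}
The matrix $\DD$ is obtained by substituting $T$ and $T\dg$ in the power series of (\ref{defect}), with adjoints on the left. Therefore
\[
\kappa\DD/(m\eta)=f(\hat T)+o(1+\|\hat T\|^d),
\]
where $d=1$ in the regular case and $d=2$ in the singular case. Moreover $\|f(\hat T)\|\ge c\|\hat T\|^d-C$. For $d=1$ this follows from triangularity, and for $d=2$ from $\tr f(\hat T)=\|\hat T_+\|^2+O(1)$. Thus $e^{N(\Phi_N-\Phi^0_N)}$ tends to $e^{-\frac12\tr f(\hat T)^2}$ and is dominated by $Ce^{-c\|\hat T\|^2}$.

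{\bf The average over $W$.} Let $\mathcal S$ be the pair $(W\dg W,W\dg HW)$, centred and multiplied by $\sqrt N$. Suppose that the matrices (\ref{cov}) are at least $c_*>0$. Two separated intervals each contain a positive fraction of the levels. For a pair $\theta=(\theta_0,\theta_1)$ of hermitean matrices, $\|\theta_0+E\theta_1\|\ge c\|\theta\|$ throughout one of these intervals. The characteristic function of $\mathcal S$ is, up to a phase, a product of $N$ inverse determinants. It therefore obeys
\begin{equation}
\big|\EE_\Omega e^{i\theta\cdot\mathcal S}\big|\le\big(1+c\,c_*^2\|\theta\|^2/N\big)^{-cN}.
\label{fourier}
\end{equation}
By Fourier inversion $\mathcal S$ has a continuous density, bounded by $Cc_*^{-2k^2}$. The same inversion with a polynomial inserted gives the delta functions in (\ref{exact}) their pointwise meaning.

For bounded $\hat T$, the central limit theorem and (\ref{fourier}) show that this density converges uniformly to a Gaussian one. Different matrix entries become independent, and the pair at each entry has covariance
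\[
\mathcal C=y^2\av{|\lm_0-E|^{-4}\begin{pmatrix}1&E\\E&E^2\end{pmatrix}},\qquad
\det\mathcal C=\frac{y^4(a^2-|g|^2)}{4\eta^2}=\frac{M|p|^2}{4\kappa^2}.
\]
The delta functions pick out the centre of this Gaussian. Indeed
\[
\EE_\Omega\big[(W\dg HW-A)-(W\dg W-1)\Omega\big]=\av{(E-\Omega\dg)^{-1}}_N\Gamma-(A-\Omega)
\]
is the gradient of $\Phi_N$ in $\Omega\dg$, multiplied by $\Gamma$. By (\ref{expT}) it is $o(N^{-1/2})$. Since $\Omega\to\lm_0\notin\mathbb R$, both hermitean matrices in round brackets on the left have mean $o(N^{-1/2})$.

For $T$ near $z_0$ and $U$ near $1$, each real coordinate of $\mathcal X=\sqrt N(R-\EE_\Omega R)$ is $N^{-1/2}$ times a sum of centred quadratic forms in the $\sqrt Nw_n$, with bounded coefficients. Its exponential, of either sign, has bounded mean. Tilting by this exponential leaves the rows independent and Gaussian, with comparable covariances. So (\ref{fourier}) applies to the tilted law, and
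\begin{equation}
\sup_s\EE_\Omega\big[\delta(\mathcal S-s)\,\|\mathcal X\|^j\big]\le C_j\qquad\text{for all }j.
\label{fluct}
\end{equation}

{\bf The determinant.} Put $\Lambda=|\sg p/(\kappa\ell)|$. In the regular case (\ref{rr}) shows that $\EE_\Omega R$ tends to a diagonal matrix with blocks $i\bar\sg\partial_\lm F$ and its conjugate. These have modulus $\Lambda$.

In the singular case $\Lambda$ is of order $N^{-1/4}$, and we expand $\EE_\Omega R$ to first order. The variables $X$ and $\Xi$ are of order $N^{-1/2}$ and drop out. By (\ref{rr}) and (\ref{window}), the constant term $r_N(z_N,z_N)$ is $o(\Lambda)$. The upper left block is linear in $Z\otimes1$, $1\otimes T$ and $1\otimes T\dg$ with scalar coefficients, which can be read off from (\ref{rr}). It equals $i\bar\sg p\,Q/(\kappa\ell)+o(\Lambda)$, where
\begin{equation}
Q=\chi\big(\diag(\zeta)\otimes1+1\otimes\hat T\big)+1\otimes\hat T\dg .
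\label{QQ}
\end{equation}
To the same order the lower right block is its adjoint. The off-diagonal blocks are $-\bar\omega\sg\Up\otimes1$ and $\omega\bar\sg\Up\dg\otimes1$. By (\ref{const}) and (\ref{chi}), $|\omega\sg|^2\kappa/M=\Lambda^2$. The phases cancel in the determinant, so $\Lambda^{-2k^2}\det\EE_\Omega R\to\mathcal M$, where
\[
\mathcal M=1\quad\text{(regular)},\qquad
\mathcal M=\det\begin{pmatrix}Q&Y\otimes1\\-Y\dg\otimes1&Q\dg\end{pmatrix}\quad\text{(singular)}.
\]
In both cases Taylor's formula also bounds $\|\EE_\Omega R\|/\Lambda$ by a polynomial in $\|\hat T\|$, $\|Y\|$ and $\sqrt N\|X\|$. Since $\sqrt N\Lambda\to\infty$, the bound (\ref{fluct}) lets us replace $R$ by $\EE_\Omega R$. Dominated convergence now applies on $\|T-z_0\|\le\delta$, $\|U-1\|\le\delta$. For these $T$, the other $U$ contribute an exponentially small amount by (\ref{farU}).

{\bf The maximum over $T$.} It remains to discard $\|T-z_0\|>\delta$. Write $\Gamma=\mathcal G\dg\mathcal G$ with $\mathcal G$ upper triangular and $d_j=\mathcal G_{jj}^2>0$. Then $\Im z_j-d_j=\sum_{i<j}|\mathcal G_{ij}|^2$. So all $d_j\le y+o(1)$, and some $d_j\le y-\delta'$, where $\delta'>0$ depends only on $\delta$. Choose $\Sigma=\diag(\varsigma_j/\mathcal G_{jj})\,\mathcal G$. Then $\Omega$ is triangular and $\Phi_N$ decouples into $k$ scalar terms, whose limiting form is
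\[
\phi(d,\varsigma)=|\varsigma|^2/d-2\Re\varsigma+m\log d-\av{\log|z_0-i\varsigma-E|^2}.
\]
Put $\phi_*(d)=\inf_\varsigma\phi(d,\varsigma)$ and $\phi_0=\phi(y,\sg)$, so that $\Phi^0_N\to k\phi_0$. We use three facts.

(i) $\phi_*(y)=\phi_0$. Put $\lm=z_0-i\varsigma$. Up to a constant, $\phi(y,\varsigma)$ is $|\lm-x|^2/y-\av{\log|\lm-E|^2}$. By (\ref{basic}), $\phi(y,\varsigma)-\phi_0=\av{\vartheta(|\lm-E|^2/|\lm_0-E|^2)}\ge0$.

(ii) $\phi_*(d)<\phi_0$ for $d$ slightly below $y$. This is the scalar case of (\ref{quad}) and (\ref{expT}), with $\Gamma$ replaced by $d$ and $\DD=m(y-d)$.

(iii) $\phi_*$ is concave in $\log d$. For fixed $s$, the function $\xi\mapsto\phi(|\xi|^2,s\xi)$ is superharmonic on $\mathbb C\setminus\{0\}$. By the three circles theorem its minimum over $|\xi|^2=d$ is concave in $\log d$. Taking the infimum over $s$ preserves concavity.

Together these give
\begin{equation}
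\phi_*\le\phi_0\ \text{ on }(0,y],\qquad \sup_{d\le y-\delta'}\phi_*(d)<\phi_0 .
\label{max2}
\end{equation}
Moving $z_0-i\varsigma$ off the real axis increases the logarithms, so the infimum may be restricted to non-real values. For small $d$ take $\varsigma=0$, which gives $m\log d+O(1)$. For the other $d$, by compactness, finitely many values of $\varsigma$ realize (\ref{max2}) to any prescribed accuracy.

With these choices $\Omega$ is bounded and its eigenvalues stay away from the real axis. So (\ref{fourier}) holds with $c_*=c\det\Gamma$. The fixed negative powers of $\det\Gamma$ arising here and in (\ref{dual}) are absorbed by $\prod_jd_j^M$. By (\ref{farU}) with $\delta=0$, the whole region contributes at most $C_1C_2\,e^{N(k\phi_0+\Psi_0-c)}$. This is exponentially small by the first line of the following table.

{\bf Normalization.} With $g_k=(2\pi)^k\pi^{k(k-1)}$, the factors are asymptotically:
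\[
\begin{array}{ll}
C_1C_2\,e^{N(\Phi^0_N+\Psi_N(\Theta_0))}\text{, by Stirling}&2^{-k(k-1)}g_k^{1/2}(N\sqrt M)^{k^2}\big/\prod_{j<2k}j!\\[3pt]
\text{Haar density at }U=1&(2\pi)^{-2k}\pi^{-k(2k-1)}\prod_{j<2k}j!\\[3pt]
\text{integral over }X&g_k\,(M|p|)^{-k^2}\\[3pt]
\text{delta functions}&g_k^{-1}\big(2N\kappa/(\sqrt M|p|)\big)^{k^2}\\[3pt]
d\Up/dY&(\kappa/M)^{k^2}\\[3pt]
(\det\Theta)^k(\det\Gamma)^{-2k}\Lambda^{2k^2}&\big(m|p|/(\kappa|\ell|)\big)^{2k^2}\\[3pt]
\text{rescaling of }d^{2k}z,\ |\Delta|^2\text{ and }dT&|\ell|^{2k^2}
\end{array}
\]
Their product tends to $2^{-k/2}\pi^{-k-3k^2/2}$. Hence $|\ell|^{2k}\varrho_k^N(z_N+\ell\zeta)$ tends to
\begin{multline}
\varrho_k(\zeta)=\frac{|\Delta(\zeta)|^2}{2^{k/2}\pi^{k+3k^2/2}}\int d\hat T\int dY\;\mathcal M\\
\times\exp\Big(-\tfrac12\tr f(\hat T)^2-\tfrac12\tr(YY\dg)^2+\sum_{i,j}f(\zeta_i,\bar\zeta_j)|Y_{ij}|^2\Big).
\label{main}
\end{multline}
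Here $\hat T$ runs over upper triangular matrices with diagonal $\zeta$, and $Y$ over all complex $k\times k$ matrices.

In the regular case the $\hat T$ integral is $\pi^{k(k-1)/2}e^{-2\sum(\Re\zeta_j)^2}$. For $Y$ we use the singular value decomposition, two Harish-Chandra--Itzykson--Zuber integrals and Andr\'eief's identity. They give $\pi^{k^2}|\Delta|^{-2}\det\big[\int_0^\infty e^{-s^2/2+s(\zeta_i+\bar\zeta_j)}ds\big]$. Thus $\varrho_k=\det[\mathcal K(\zeta_i,\zeta_j)]$, with the Ginibre edge kernel
\begin{equation}
\mathcal K(\zeta,\zeta')=\frac{e^{-(\Re\zeta)^2-(\Re\zeta')^2}}{\sqrt{2\pi^3}}\int_0^\infty e^{-s^2/2+s(\zeta+\bar\zeta')}\,ds .
\label{edge}
\end{equation}

Convergence of the point processes follows by the method of moments once $\varrho_k\le C^k$ on compact sets. For (\ref{edge}) this is Hadamard's inequality. In the singular case put $s=\|\hat T_+\|^2+\|Y\|^2$. Applying $\tr O^2\ge(\tr O)^2/k$ to $O=f(\hat T)$ and $O=YY\dg$ bounds the exponent by $Ck^2-2\sqrt k\,s$. Hadamard's inequality gives
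\[
|\mathcal M|\le\big(C(1+s/k)\big)^{k^2}\le(C\sqrt k)^{k^2}e^{\sqrt k\,s}.
\]
Integrating over the $(3k^2-k)/2$ complex variables, we get $\varrho_k\le C^{k^2}k^{-k^2/4}$, which is bounded in $k$. This completes the proof of the main result.

{\bf Theorem 1.} {\it Assume (A). Let $\lm_0$ be non-real with $F(\lm_0,\bar\lm_0)=1$, and choose $z_N$ and $\ell$ as above. At a singular point assume (\ref{window}). Then the points $(z-z_N)/\ell$, where $z$ runs over the eigenvalues of $H+i\gamma_NVV\dg$, converge in distribution to a point process. All their correlation functions converge locally uniformly.

At a regular point the limit is determinantal with kernel (\ref{edge}). At a singular point the length scale is (\ref{ell}), and the correlation functions are (\ref{main}), with $f$ and $Q$ given by (\ref{ff}) and (\ref{QQ}). They depend only on $t$ and on the number $\chi$ in (\ref{chi}).}

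The formulas for $\kappa$, $\ell$ and $\chi$ are homogeneous in the energy, so they hold for every $\gamma$. For $\chi\le1$, the integral (\ref{main}) is a compact form of the one in \cite[Theorem 1.2]{LZ} with $r_0=0$.

\section{Bridging and collectivization of the spectra}

We restore $\gamma$. Let $z_0$ be singular, and suppose that $m_N-m$ and $G_N-G$ are $o(N^{-1/2})$, the latter uniformly near $\lm_0$. Take $\gamma_N=\gamma(1+\tau/\sqrt M)$. Since $\gamma\,\partial_\gamma\log F=2\Re\sg/(m\gamma)$, condition (\ref{window}) holds with $z_N=z_0$ and
\begin{equation}
t=\frac{2(y-\eta)}{m\gamma}\sqrt{\frac\eta y}\;\tau .
\label{tt}
\end{equation}
The mean density in this window is the case $k=1$ of (\ref{main}):
\begin{equation}
\varrho_1(\zeta)=\frac1{\sqrt{2\pi^3}}\int_0^\infty\big(|2\chi\zeta+\bar\zeta|^2+s\big)\,
e^{-\frac12(s-t-|\zeta|^2-2\chi\Re\zeta^2)^2}\,ds .
\end{equation}
Along a ray of direction $\theta$ it grows quadratically if $1+2\chi\cos2\theta>0$, and tends to zero if $1+2\chi\cos2\theta<0$. For $\chi<1/2$ the transition opens a hole in an island. For $\chi>1/2$ two sectors of opening $\arccos(-1/2\chi)$ meet at their tips. This angle is preserved by similarities of the plane. So different values $\chi>1/2$ give inequivalent processes, and no process with $\chi>1$ is equivalent to one with $\chi\le1$.

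Two-level systems are extremal. We have $|c_2-c_1^2|=|\av{(u-c_1)^2}_*|\le1-|c_1|^2$, with equality exactly when the values of $u$ lie on a line. They also lie on the unit circle, and $u$ is injective in $E$. By (\ref{const}) and (\ref{chi}),
\begin{equation}
\chi\le\sqrt{1+4\eta/(m\gamma)},
\label{bound}
\end{equation}
with equality exactly when $\mu$ consists of two levels.

For two equally degenerate levels $\pm\ee$,
\[
F=\frac{m\gamma^2(|\lm|^2+\ee^2)}{|\lm^2-i\gamma\lm-\ee^2|^2}.
\]
The equation $\partial_\lm F=0$ reads $\lm|\lm|^2+\ee^2(2\lm+\bar\lm)=i\gamma\ee^2$. Its only solution is $\lm_0=i\ee\sqrt w$, where $\gamma=\ee\sqrt w\,(1+w)$. The condition $F=1$ becomes
\begin{equation}
mw(1+w)=(1-w)^2 .
\label{ww}
\end{equation}
For $m<1$ there are two roots $w_c<1<w_s$. Eliminating $w$ gives
\[
(1-m)^3\gamma^4+(m^2-20m-8)\ee^2\gamma^2+16\ee^4=0,
\]
the equation of \cite{GPB} for the bridging and splitting couplings $\gamma_c$ and $\gamma_s$. The singular point is $z_0=i\ee/\sqrt w$, and $|\ell|=2\ee(Mw)^{-1/4}$. Equality in (\ref{bound}) gives $\chi=(1+w)/|1-w|$. By (\ref{ww}), $\chi_c(\chi_c-1)=\chi_s(\chi_s+1)=2/m$.

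For the semicircle on $[-2,2]$ put $\lm=\xi+1/\xi$ with $|\xi|>1$. Then
\[
F=\frac{m\gamma^2|\xi|^2}{(|\xi|^2-1)\,|\xi-i\gamma|^2}.
\]
The only stationary point is $\xi=i\gamma^{1/3}$. It lies on the boundary at $\gamma=(1-m^{1/3})^{-3/2}$, where the cloud of \cite{HAAKE,LEHMANN} splits. There $\partial_\xi\partial_{\bar\xi}\log F=(|\xi|^2-1)^{-2}$ and $\partial_\xi^2\log F=-2(|\xi|^2-1)^{-2}$, so $\chi=1$. The hypotheses on $H$ hold almost surely for a GUE or GOE matrix independent of $V$.

Finally, take levels $0$ and $\pm\ee$ with weights $s/(2-s)$ and $(1-s)/(2-s)$ each, where $0<s<1$. Let
\[
m=\frac{4s^2}{(1+s)^2(2-s)},\qquad \gamma=\frac{\ee(2-s)(1+s)}{1-s}.
\]
At $\lm_0=i\ee$ one finds $\sg=-2s\ee/(1+s)$, $F=1$, $c_1=-s$ and $c_2=2s-1$. So (\ref{sing}) holds, and $\chi=(1-s)/(s+s^2)$. We have proved the following.

{\bf Theorem 2.} {\it At every singular point with non-real $\lm_0$ the bound (\ref{bound}) holds, with equality exactly for two-level systems. Three-level systems realize every $\chi>0$. For $0<m<1$, the transition of the semicircle has $\chi=1$, while the two transitions of the symmetric two-level system have
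\[
\chi_c=\tfrac12\big(\sqrt{1+8/m}+1\big)>\chi_s=\tfrac12\big(\sqrt{1+8/m}-1\big)>1 .
\]
The corresponding processes are not related by a similarity of the plane to each other, or to any process with $\chi\le1$.}

The common origin of the two transitions is seen at fixed $M$. Let $V_\pm$ be the two halves of $V$. The non-real eigenvalues solve
\[
\det\big[z^2-\ee^2-i\gamma(z+\ee)V_+\dg V_+-i\gamma(z-\ee)V_-\dg V_-\big]=0 .
\]
The matrices $\sqrt{2N}(V_\pm\dg V_\pm-\frac12)$ tend to independent GUE matrices. Put $\gamma=2\ee+\ee(8/N)^{1/2}\tau$ and $z=i\ee+\ee(8/N)^{1/4}\zeta$. After division by $\ee^2(8/N)^{1/2}$, the matrix in brackets tends to $\zeta^2+\tau$ minus an $M\times M$ Ginibre matrix of unit variance. By Hurwitz's theorem the $\zeta$ converge in distribution to $\pm\sqrt{\xi_j-\tau}$, where the $\xi_j$ are the Ginibre eigenvalues. The values $\tau=\mp\sqrt M$, at which $\tau$ enters and leaves the Ginibre disc, agree with $\gamma_{c,s}\simeq2\ee\mp\ee\sqrt{8m}$ for small $m$.

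\section{Conclusions}

For complex Gaussian coupling to a proportional number of channels, the function $F$ of the addition law determines more than the outline of the islands. At boundary points with non-real $\lm_0$, its Taylor expansion fixes every local correlation function. Bridging and collectivization take place in a window of couplings of width $N^{-1/2}$, in a region of size $N^{-1/4}$ that contains a number of resonances of order one. These exponents are common to the chaotic and the two-level system, but the critical process is not. The islands of a chaotic system part with an opening of $120^\circ$. Those of a two-level system have an opening between $90^\circ$ and $120^\circ$, which varies with $m$ and differs at the two transitions.

We have not treated the interior of the islands, or boundary points with real $\lm_0$. A real $\lm_0$ outside the support of $\mu$ is never singular: $a$ and $|G|^2$ are even in $\eta$, while $|1-i\gamma G|^2=1+\gamma^2|G|^2-2\gamma\eta a$. Real or non-Gaussian couplings and inequivalent channels are also not covered. The real case is the one needed for molecules with time-reversal symmetry.

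\end{document}
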